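\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{node2vec random walks without detailed balance:\\ recurrence, networks \& phase diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The node2vec random walk is a second-order Markov chain that gives separate weights to backtracking, triangle and forward steps. Avena, Bet, Schroeder and Stegehuis studied its recurrence under three hypotheses: bounded degree, directed detailed balance and, when backtracking is forbidden, a condition on cycles. We prove a recurrence criterion that needs none of them. On locally finite graphs, node2vec is recurrent exactly when the first-order chain with the same stationary edge flow is recurrent, and we compare the two Green functions with sharp constants. Under a condition weaker than directed detailed balance, the criterion becomes electrical. It yields equivalence with the simple random walk on all regular graphs of degree at least three and on large classes of irregular graphs, including ones of unbounded degree. Directed detailed balance alone does not give this equivalence, contrary to the earlier statement. Indeed, we determine all possible phase diagrams: the transient parameters can form any $F_\sigma$ set that contains or avoids the line where triangle and forward steps have equal weight.
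\end{abstract}

\section{Introduction: recurrence, memory and local triangles}

Whether a random walk keeps returning to its starting point is one of the first questions one asks about it. For reversible Markov chains, electrical network theory gives an answer that is stable under bounded changes of the conductances \cite{LP}. A walk that remembers its previous position is Markovian on directed edges, but in general it is not reversible there, and this stability can be lost.

This paper is about the \emph{node2vec random walk}, introduced by Grover and Leskovec \cite{GL} for network embedding. It gives weight $\alpha$ to a backtracking step, $\beta$ to a step within a triangle containing the last edge, and $\gamma$ to any other step. For $\beta=\gamma$ the edge chain is doubly stochastic, and several recurrence results are available. Hermon \cite{Her} showed that on graphs of bounded degree the non-backtracking walk has the type of the simple random walk (SRW), provided that all balls of some fixed radius contain a cycle. He also treated regular graphs, as did Jung and Markowsky \cite{JM}, and walks with a fixed backtracking probability.

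Our emphasis is on $\beta\ne\gamma$, where even the invariant measure is unknown in general. Schroeder and Stegehuis \cite{SS} computed it on household models. Avena, Bet, Schroeder and Stegehuis \cite{ABSS} computed it on regular graphs and adapted Hermon's method to node2vec. Their Theorem~3.10 is, to our knowledge, the only earlier recurrence result in this regime. It states that node2vec and the SRW have the same type if the degrees are bounded and \emph{edge directed detailed balance} holds. For $\alpha=0$ it also requires the cycle condition and symmetry of the balancing vector.

Directed detailed balance is restrictive, since a single pair of triangles sharing an edge can destroy it. The goal of this article is to decide recurrence without it, and to find out to what extent the comparison with the SRW is true.

\paragraph{Contributions and organization}
Section~\ref{sec:model} defines the model and its \emph{pullback}, a first-order chain that Fasino, Tonetto and Tudisco \cite{FTT} used to study mean return times. Section~\ref{sec:results} states three theorems. Theorem~\ref{thm:pullback} shows that node2vec has the type of its pullback, with no assumption of balance, bounded degree or short cycles. Theorem~\ref{thm:network} turns this into an electrical criterion, from which we obtain the comparison with the SRW. Theorem~\ref{thm:phase} characterizes the possible sets of transient parameters.

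Section~\ref{sec:examples} contains examples. One of them shows that \cite[Theorem~3.10]{ABSS} needs an additional hypothesis, although its consequences for regular graphs are correct. The first two theorems are proved in Section~\ref{sec:proofs} and the third in Section~\ref{sec:phase}.

\section{The model and its Markovian representations}\label{sec:model}

Throughout, $G=(V,E)$ is an infinite, connected, locally finite simple graph. We write $d_v$ for the degree of $v$ and $t_{uv}$ for the number of triangles containing the edge $\{u,v\}$. A directed edge $e$ starts at $e(1)$, ends at $e(2)$ and has reversal $-e$. The parameters satisfy $\alpha\ge0$ and $\beta,\gamma>0$, and $\kappa\in(0,1]$ denotes the smallest positive parameter divided by the largest one. If $\alpha=0$, we assume $d_v\ge2$ for all $v$, so that the walk is defined.

\begin{definition}[node2vec random walk]
For neighbors $u,w$ of $v$, let $\lambda(u,v,w)$ be $\alpha$ if $u=w$, $\beta$ if $\{u,w\}\in E$, and $\gamma$ otherwise. Put
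\[
Z(u,v)=\sum_{w\sim v}\lambda(u,v,w)=\zeta(d_v,t_{uv}),\qquad \zeta(d,t)=\alpha+\beta t+\gamma(d-1-t).
\]
The node2vec random walk is the process $X$ on $V$ for which $(X_n,X_{n+1})$ is the Markov chain on directed edges with kernel
\[
P\big((u,v),(v,w)\big)=\lambda(u,v,w)/Z(u,v).
\]
\end{definition}

A walk is \emph{recurrent} if, from every initial state, it almost surely visits every node infinitely often. Otherwise it is \emph{transient}.

\paragraph{The reduced graph}
When $\alpha=0$, the walk crosses nodes of degree two deterministically. If $G$ contains an infinite path of such nodes, then $X$ is transient, and we exclude this trivial case from now on. For $\alpha=0$, let $G^\circ$ be the multigraph on $V^\circ=\{v:d_v\ge3\}$ obtained by suppressing all nodes of degree two (compare \cite[Example~1.12]{Her}). Its edges correspond to paths of $G$, possibly closed, which we call \emph{threads}. Every edge, including a loop, has two orientations. For $\alpha>0$, set $G^\circ=G$ and $V^\circ=V$.

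Let $X^\circ$ be $X$ observed at its visits to $V^\circ$. Its successive directed edges in $G^\circ$ form a Markov chain, whose kernel we again call $P$. If $e(2)=f(1)=v$, then
\begin{equation}\label{eq:elliptic}
P(e,f)\ge\frac{\kappa}{d_v}\quad\text{if }\alpha>0,\qquad\quad
P(e,f)\ge\frac{\kappa}{d_v-1}\quad\text{if }\alpha=0\text{ and }f\ne-e.
\end{equation}

\paragraph{The pullback and the network}
An \emph{invariant measure} is a nonzero function $\pi\ge0$ on directed edges with $\pi P=\pi$. It need not be summable or unique. It is constant along each oriented thread, so we identify invariant measures on $G$ and on $G^\circ$. Working on $G^\circ$, define
\begin{gather*}
m(v)=\sum_{e(2)=v}\pi(e)=\sum_{e(1)=v}\pi(e),\qquad c(e)=\frac{\pi(e)+\pi(-e)}2,\\
Q(v,w)=\frac1{m(v)}\sum_{e(1)=v,\ e(2)=w}\pi(e).
\end{gather*}
Both $m$ and $c$ are strictly positive by Lemma~\ref{lem:exist}. The chain $Q$ on $V^\circ$ is the \emph{pullback} of $X$. It has invariant measure $m$ and need not be reversible. The \emph{network} of $\pi$ is $G^\circ$ with conductances $c$.

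Let $\rho$ be the largest correlation between a function of the previous edge and a function of the next edge, given the current node. That is, $\rho\ge0$ is the least constant such that, for all $v\in V^\circ$,
\begin{equation}\label{eq:rho}
\sum_{e(2)=v}\pi(e)\,(Ph)(e)^2\le\rho^2\sum_{f(1)=v}\pi(f)h(f)^2
\quad\text{whenever}\quad\sum_{f(1)=v}\pi(f)h(f)=0.
\end{equation}
Finally, for $v\in V^\circ$ and $s\in(0,1]$, define the Green functions
\[
g_X(v,s)=\sum_{n\ge0}s^n\,\PP(X^\circ_n=v),\qquad g_Q(v,s)=\sum_{n\ge0}s^nQ^n(v,v),
\]
where $X^\circ$ starts at $v$ and takes $e$ as its first edge with probability $\pi(e)/m(v)$.

\section{Main results}\label{sec:results}

Our first theorem holds under the standing assumptions alone. It says that, once the stationary edge flow is given, the memory of the walk has no further influence on its type.

\begin{theorem}[General node2vec recurrence criterion]\label{thm:pullback}
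An invariant measure exists. For every invariant measure $\pi$, the walk $X$ is recurrent if and only if the pullback $Q$ is recurrent. Moreover, $\rho^2\le1-\kappa/2$, and for all $v\in V^\circ$ and $s\in(0,1)$,
\begin{equation}\label{eq:green}
\frac\kappa8\le\frac{1-\rho}{1+\rho}\le\frac{2g_X(v,s)-1}{2g_Q(v,s)-1}\le\frac{1+\rho}{1-\rho}\le\frac8\kappa .
\end{equation}
\end{theorem}

The outer constants depend neither on the graph nor on $\pi$, and the inner ones cannot be improved (Example~\ref{ex:sharp}). The theorem does not provide a closed formula for $\pi$. Lemma~\ref{lem:edb} below gives one in the setting of \cite{ABSS}.

To pass from $Q$ to the network, we need to control the current $\pi(e)-\pi(-e)$. We use a variant of Mathieu's centering condition \cite[Definition~2.1]{Mat}. Write $N_C(e)$ for the number of times a closed walk $C$ traverses the directed edge $e$.

\begin{definition}[Short circulation]
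An invariant measure $\pi$ has \emph{short circulation} if there are $L<\infty$ and weights $w_C\ge0$ on the closed walks of length at most $L$ in $G^\circ$ such that $\eta=\sum_Cw_CN_C$ satisfies, for every $e$,
\[
\eta(e)-\eta(-e)=\pi(e)-\pi(-e),\qquad \eta(e)\le L\,c(e).
\]
\end{definition}

Following \cite{ABSS}, we say that \emph{edge directed detailed balance} holds if some positive vector $\pi$ on the directed edges of $G$ satisfies
\begin{equation}\label{eq:EDB}
\pi(e)P(e,f)=\pi(f)P(-f,-e)\qquad\text{for all }e,f.\tag{EDB}
\end{equation}

\begin{theorem}[Electrical criterion]\label{thm:network}
Let $\pi$ be an invariant measure. If $X$ is recurrent, then so is the network of $\pi$. If $\pi$ has short circulation, the converse holds too. Furthermore:
\begin{enumerate}
\item[$(i)$] every positive solution of \eqref{eq:EDB} is an invariant measure with short circulation;
\item[$(ii)$] an invariant measure with short circulation exists whenever $G$ has bounded degree and its induced cycles have bounded length.
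\end{enumerate}
\end{theorem}

Part $(ii)$ covers all chordal graphs of bounded degree, whether or not \eqref{eq:EDB} holds. In part $(i)$, the network can be read off from degrees and triangle counts, by the following analogue of Kolmogorov's criterion.

\begin{lemma}[Solutions of directed detailed balance]\label{lem:edb}
The positive solutions of \eqref{eq:EDB} are exactly the vectors $\pi(u,v)=F(v)Z(u,v)$, where $F:V\to(0,\infty)$ satisfies
\begin{equation}\label{eq:F}
F(v)\,\zeta(d_v,t_{uv})=F(u)\,\zeta(d_u,t_{uv})\qquad\text{for all }\{u,v\}\in E.
\end{equation}
In particular they satisfy $\pi(e)=\pi(-e)$, also when $\alpha=0$. Such an $F$ exists if and only if
\begin{equation}\label{eq:cycle}
\prod_{i=1}^k\frac{Z(v_{i-1},v_i)}{Z(v_i,v_{i-1})}=1\qquad\text{for every cycle }v_0,v_1,\dots,v_k=v_0,
\end{equation}
and it is then unique up to a constant factor.
\end{lemma}

\begin{corollary}[Comparison with the simple random walk]\label{cor:srw}
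Suppose that some invariant measure has short circulation and $0<\inf c\le\sup c<\infty$. Then $X$ is recurrent if and only if the SRW on $G^\circ$ is recurrent. One may replace $G^\circ$ by $G$ if $\alpha>0$ or the threads have bounded length.

The hypothesis holds if $\beta=\gamma$. It holds for all parameters if all edges joining nodes of different degrees lie in the same number of triangles.
\end{corollary}

The last condition is met by regular graphs, by the infinite versions of the household models of \cite{SS}, and by triangulations of the plane in which every triangle bounds a face. The degrees may be unbounded, and no cycle condition is needed.

We finally ask what can happen when $c$ is not bounded above and below. Normalize $\gamma=1$, and let
\[
\Theta=\{(\alpha,\beta):\alpha\ge0,\ \beta>0\},\qquad D=\{(\alpha,1):\alpha\ge0\}.
\]
Let $\mathcal G$ be the class of graphs satisfying all the geometric hypotheses of \cite[Theorem~3.10]{ABSS}: the degrees are bounded and at least two, and all balls of some fixed radius contain a cycle. For $G\in\mathcal G$, let $T(G)\subset\Theta$ be the set of parameters for which $X$ is transient.

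\begin{theorem}[node2vec phase diagrams]\label{thm:phase}
A set $T\subset\Theta$ equals $T(G)$ for some $G\in\mathcal G$ if and only if $T$ is an $F_\sigma$ set and either $D\subset T$ or $D\cap T=\emptyset$. The graph can be chosen planar, of maximum degree at most six, and such that \eqref{eq:EDB} holds for all parameters.
\end{theorem}

For instance, there is a graph on which node2vec is transient exactly when $\beta/\gamma$ is rational.

\section{Discussion and Examples}\label{sec:examples}

We first show that \eqref{eq:green} is sharp and that Corollary~\ref{cor:srw} reaches beyond \eqref{eq:EDB}. We then build graphs with prescribed conductances. Standard facts on networks, namely the series and parallel laws, Rayleigh monotonicity and invariance of the type under rough isometries, are taken from \cite[Chapter~2]{LP}.

\begin{example}[Sharpness of the constants]\label{ex:sharp}
On the $d$-regular tree with $d\ge3$, take $\pi\equiv1$. Then $Q$ is the SRW and $2g_Q(v,1)-1=d/(d-2)$. Put $p=\alpha/\zeta(d,0)$, $q=\gamma/\zeta(d,0)$ and $r=p-q$, so that $\rho=|r|$ and $1-r=dq$. Root the tree at $v$, and let $x$ and $y$ be the probabilities of ever reaching the parent of the current node after an outward and an inward step, respectively. They form the minimal nonnegative solution of
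\[
x=p+(1-p)xy,\qquad y=q+(1-q)xy,
\]
which gives $x=p/(1-q)$. Hence $2g_X(v,1)-1=(1+x)/(1-x)=(1+r)/((d-2)q)$. As $s\uparrow1$, the ratio in \eqref{eq:green} tends to $(1+r)/(1-r)$. This is the inner upper bound if $\alpha\ge\gamma$ and the inner lower bound if $\alpha\le\gamma$.
\end{example}

\begin{example}[Comparison with the SRW without detailed balance]
Let $\alpha>0$ and $\beta\ne\gamma$. Let $B$ be the clique on $\{a,b,y,y'\}$ with the edge $\{a,b\}$ removed and a leaf attached to $y$. In any infinite, connected, locally finite graph $H$, replace each edge $\{x,x'\}$ by a copy of $B$ and two connecting edges $\{x,a\}$ and $\{b,x'\}$. Around the triangle $y,y',a$, the product in \eqref{eq:cycle} is
\[
\frac{\zeta(3,2)\,\zeta(4,1)}{\zeta(4,2)\,\zeta(3,1)}=1+\frac{\gamma(\beta-\gamma)}{\zeta(4,2)\,\zeta(3,1)}\ne1,
\]
so \eqref{eq:EDB} fails.

Put $\pi=1$ on both orientations of every connecting edge. For $f$ inside a copy of $B$, let $\pi(f)$ be the expected number of traversals of $f$ before the walk leaves the copy, summed over the two entrances. The symmetry exchanging $a$ and $b$ shows that each exit receives mass one. At the nodes of $H$ the transitions are doubly stochastic. Thus $\pi$ is invariant. It takes finitely many positive values, and its current is the same circulation inside every copy. By Corollary~\ref{cor:srw} and network reduction, $X$ is recurrent if and only if the SRW on $H$ is.
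\end{example}

For the rest of this section, $\gamma=1$. A triangle whose nodes have different degrees changes the invariant measure on the adjoining edges by a fixed factor. This can be seen in the finite example of \cite[Theorem~4.2]{SS}. We chain such triangles together. Set
\begin{equation}\label{eq:theta}
\ell(d)=\log\frac{\zeta(d,1)}{\zeta(d,0)},\qquad
\theta_i=\ell(i+2)-\ell(i+3)=\int_\alpha^{\alpha+\beta-1}\frac{dr}{(r+i+1)(r+i+2)}
\end{equation}
for $i=1,2,3$, and let $\theta=(\theta_1,\theta_2,\theta_3)$. Each $\theta_i$ has the sign of $\beta-1$.

A \emph{labelled graph} is an infinite, connected graph $H$ of bounded degree with labels $n(x)\in\ZZ^3$, where the labels of neighbors are equal or differ by a coordinate vector $\pm\mathbf e_i$. Its \emph{$\theta$-network} gives the edge $\{x,y\}$ the conductance $\exp\big(\theta\cdot(n(x)+n(y))/2\big)$.

To attach a \emph{lollipop} to a node means to join it by one edge to a new triangle. We form a graph $G(H,n)$ as follows.
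\begin{itemize}
\item Replace each edge $\{x,y\}$ of $H$ by a path $x,a,b,y$, and add a node adjacent to $a$ and $b$.
\item If $n(y)-n(x)=\mathbf e_i$, attach $i-1$ lollipops to $a$ and $i$ lollipops to $b$, so that $d_a=i+2$ and $d_b=i+3$. If $n(y)=n(x)$, attach none.
\item Attach one lollipop to each leaf of $H$.
\end{itemize}

\begin{lemma}[Prescribed conductances]\label{lem:realize}
The graph $G(H,n)$ belongs to $\mathcal G$ and satisfies \eqref{eq:EDB} for all parameters. On it, $X$ is recurrent if and only if the $\theta$-network of $(H,n)$ is recurrent.
\end{lemma}

\begin{proof}
The degrees are bounded and at least two, and every ball of radius two contains a triangle. Each node lies in at most one triangle. By Lemma~\ref{lem:edb}, we need a symmetric $\pi$ for which $\pi(u,v)/Z(u,v)$ does not depend on $u$.

Give all edges at a node $x$ of $H$ the value $c_x=e^{\theta\cdot n(x)}$. In the piece replacing $\{x,y\}$, give the three edges of the triangle on $a,b$ the value $c_xe^{\ell(d_a)}$, which equals $c_ye^{\ell(d_b)}$ by \eqref{eq:theta}. Give the lollipop stems at $a$ the value $c_x$ and those at $b$ the value $c_y$. Give the triangle of each lollipop $e^{\ell(3)}$ times the value of its stem. The required condition then holds at every node.

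All values in the piece replacing $\{x,y\}$ are within a constant factor of $c_x$. Lollipops are dead ends, and threads have length at most three. So the network of $\pi$ has the type of the $\theta$-network, and Theorem~\ref{thm:network} applies.
\end{proof}

\begin{example}[Detailed balance does not imply the comparison with the SRW]\label{ex:counter}
Let $H$ be the half-line $\{0,1,\dots\}$ with $n(k)=k\mathbf e_1$. Then $G(H,n)$ is a chain of triangles that satisfies every hypothesis of \cite[Theorem~3.10]{ABSS}, and its SRW is recurrent. The conductances grow like $e^{k\theta_1}$, so $X$ is transient exactly when $\beta>1$.

More generally, fix parameters with $\beta\ne1$ and any infinite, connected graph $H_0$ of bounded degree. Subdivide each edge into $k$ edges, choose a root $o$, and set $n(x)=\pm\operatorname{dist}(o,x)\,\mathbf e_1$. For one sign, the resistances along a geodesic ray are summable, so $X$ is transient. For the other sign and $k$ large, the conductances are summable, so $X$ is recurrent and \eqref{eq:EDB} holds for a probability vector. Both graphs are roughly isometric to $H_0$, so on both the SRW has the type of $H_0$.
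\end{example}

\begin{remark}[The missing hypothesis]
Example~\ref{ex:counter} contradicts both implications of \cite[Theorem~3.10]{ABSS} as stated. The proof there uses \cite[Lemma~6.1]{ABSS}, which compares two reversible chains without assuming that their conductances are comparable. By Corollary~\ref{cor:srw}, the statement becomes true if the balancing vector is bounded above and away from zero. This is automatic on regular graphs.
\end{remark}

\begin{example}[The pullback cannot always be replaced by the network]
Take $H=\ZZ$, $n(k)=k\mathbf e_1$, $\alpha>0$ and $\beta\ne1$. Then $X$ is transient on $G(H,n)$. The edge chain modulo translations is finite and irreducible, and its stationary law lifts to a periodic invariant measure. The network of this measure is recurrent, whereas its pullback is transient by Theorem~\ref{thm:pullback}. Thus short circulation cannot be omitted from Theorem~\ref{thm:network}.
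\end{example}

\section{Proofs of the recurrence criteria and balance conditions}\label{sec:proofs}

Unless stated otherwise, we work on $G^\circ$. We start with three lemmas. They do not assume that $P$ is irreducible, which can fail for $\alpha=0$, for example on a tree.

\begin{lemma}\label{lem:exist}
An invariant measure exists. Every invariant measure satisfies
\begin{equation}\label{eq:harnack}
m(f(2))\ge c(f)\ge\frac{\kappa}{2d_{f(1)}}\,m(f(1))\qquad\text{for all }f,
\end{equation}
and consequently $m$ and $c$ are strictly positive.
\end{lemma}

\begin{proof}
Let $v=f(1)$. Invariance and \eqref{eq:elliptic} give $\pi(f)\ge(\kappa/d_v)(m(v)-\pi(-f))$, which implies the second inequality. The first holds because $f$ enters $f(2)$ and $-f$ leaves it. Positivity follows by connectedness.

For existence, take finite connected sets $V_n\uparrow V^\circ$ containing a node $o$. Consider the chain on the directed edges with at least one endpoint in $V_n$ that follows $P$ if $e(2)\in V_n$ and moves from $e$ to $-e$ otherwise. Let $\pi_n$ be a stationary measure of this finite chain, with node masses $m_n$. It satisfies the equation $(\pi_nP)(f)=\pi_n(f)$ whenever $f(1)\in V_n$. Hence it satisfies \eqref{eq:harnack} for edges inside $V_n$, and we may normalize $m_n(o)=1$. By \eqref{eq:harnack}, $m_n(v)$ is bounded in $n$ for each $v$. A pointwise subsequential limit of $\pi_n$ is nonzero and invariant, because all the sums involved are finite.
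\end{proof}

\begin{lemma}\label{lem:irred}
If $P$ has a recurrent state, then $P$ is irreducible.
\end{lemma}

\begin{proof}
For $\alpha>0$, irreducibility follows from \eqref{eq:elliptic}. Let $\alpha=0$, and let $\mathcal C$ be the communicating class of a recurrent state. It is closed, so each of its states has at least two successors in $\mathcal C$. Some state then has two predecessors in $\mathcal C$. Otherwise, following the unique predecessors from one state would exhaust $\mathcal C$ and return to that state, making $\mathcal C$ a single cycle with one successor per state.

So there are distinct $e,e'\in\mathcal C$ with the same ending node. As $P(e',-e)>0$, we get $-e\in\mathcal C$. The reversal of a possible trajectory is possible, so $-\mathcal C$ is also a communicating class. It meets $\mathcal C$, hence $\mathcal C=-\mathcal C$. Now if $f\in\mathcal C$, then every edge leaving $f(2)$ lies in $\mathcal C$: the edge $-f$ by symmetry, and the others by closedness. Connectedness finishes the proof.
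\end{proof}

\begin{lemma}\label{lem:rho}
For every invariant measure, $\rho^2\le1-\kappa/2$.
\end{lemma}

\begin{proof}
We use Dobrushin's contraction argument. Fix $v$ and discard the edges with $\pi=0$. No transition leads to them from an edge with $\pi>0$. Let $P_v$ be the block of $P$ from the edges entering $v$ to those leaving $v$. Both $P_v$ and its adjoint $P_v^*$ with respect to $\pi$ are stochastic.

By \eqref{eq:elliptic}, the overlap $\sum_f\min\{P(e,f),P(e',f)\}$ of two rows of $P_v$ is at least $\kappa$ if $\alpha>0$. It is at least $\kappa(d_v-2)/(d_v-1)\ge\kappa/2$ if $\alpha=0$. With $\osc h=\max h-\min h$, this gives
\[
\osc(P_v^*P_vh)\le\osc(P_vh)\le(1-\kappa/2)\osc h .
\]
The self-adjoint matrix $P_v^*P_v$ preserves the space of functions of mean zero, and nonzero functions in this space have positive oscillation. Its eigenvalues on this space are therefore at most $1-\kappa/2$, which proves the claim by \eqref{eq:rho}.
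\end{proof}

We now split $P$ into a memoryless part and a remainder of norm at most $\rho$. A Doeblin condition on the local transition matrices plays a related role in T\'oth's work on doubly stochastic persistent walks \cite{Toth}.

\begin{proof}[Proof of Theorem~\ref{thm:pullback}]
Existence of $\pi$ and the bound on $\rho$ were proved above. The outer inequalities in \eqref{eq:green} follow from $(1+\rho)/(1-\rho)\le4/(1-\rho^2)$.

\textit{Step (i): decomposition of the kernel.} The operators $P$ on $\ell^2(\pi)$ and $Q$ on $\ell^2(m)$ are contractions. Define isometries $J_1,J_2:\ell^2(m)\to\ell^2(\pi)$ by $(J_i\varphi)(e)=\varphi(e(i))$. Since $P(e,f)>0$ forces $f(1)=e(2)$, we have
\[
PJ_1=J_2,\qquad P^*J_2=J_1,\qquad Q=J_1^*J_2.
\]
Put $P_0=J_2J_1^*$ and $R=P-P_0=P(I-J_1J_1^*)$. Then $RJ_1=0$ and $R^*J_2=0$. The orthogonal projection $I-J_1J_1^*$ subtracts, at each node, the mean over the outgoing edges. So \eqref{eq:rho} gives $\|R\|\le\rho$.

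For $k\in\ell^2(\pi)$, the sum $P^*k=J_1J_2^*k+R^*k$ is orthogonal, and $R^*k=R^*(I-J_2J_2^*)k$. Therefore
\[
\|R^*k\|^2\le\rho^2\big(\|k\|^2-\|J_2^*k\|^2\big)=\rho^2\big(\|k\|^2-\|P^*k\|^2+\|R^*k\|^2\big),
\]
that is,
\begin{equation}\label{eq:Rstar}
\|R^*k\|^2\le\frac{\rho^2}{1-\rho^2}\big(\|k\|^2-\|P^*k\|^2\big).
\end{equation}

\textit{Step (ii): comparison of Green functions.} Fix $v$ and $s\in(0,1)$, and put
\[
\varphi=\mathbf 1_{\{v\}}/\sqrt{m(v)},\qquad a=(I-sQ)^{-1}\varphi,\qquad k=(I-sP^*)^{-1}J_1\varphi.
\]
Then $\|\varphi\|=1$, $g_Q=\ip\varphi a$ and $g_X=\ip k{J_1\varphi}$. The numbers $\sigma_Q=2g_Q-1$ and $\sigma_X=2g_X-1$ are at least one, and
\begin{equation}\label{eq:sigma}
\begin{aligned}
\sigma_Q&=\|a\|^2-\|a-\varphi\|^2=\|a\|^2-s^2\|Qa\|^2\ge\|a\|^2-\|Qa\|^2=\|J_2a-J_1Qa\|^2,\\
\sigma_X&=\|k\|^2-\|k-J_1\varphi\|^2=\|k\|^2-s^2\|P^*k\|^2\ge\|k\|^2-\|P^*k\|^2.
\end{aligned}
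\end{equation}
Since $P_0^nJ_1=J_2Q^{n-1}$ for $n\ge1$, the function $h=(I-sP_0)^{-1}J_1\varphi$ equals $J_1\varphi+sJ_2a$. In particular, $\ip{J_1\varphi}h=\ip\varphi{\varphi+sQa}=g_Q$. The resolvent identity
\[
(I-sP)^{-1}-(I-sP_0)^{-1}=s(I-sP)^{-1}R(I-sP_0)^{-1}
\]
and $RJ_1=0$ now yield
\[
g_X-g_Q=s\ip k{Rh}=s^2\ip{R^*k}{J_2a-J_1Qa}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:Rstar} and \eqref{eq:sigma},
\[
|\sigma_X-\sigma_Q|\le\frac{2\rho}{\sqrt{1-\rho^2}}\sqrt{\sigma_X\sigma_Q}.
\]
The increasing function $x\mapsto\sqrt x-1/\sqrt x$ takes the value $2\rho/\sqrt{1-\rho^2}$ at $x=(1+\rho)/(1-\rho)$. Applying it to $\sigma_X/\sigma_Q$ and to $\sigma_Q/\sigma_X$ proves \eqref{eq:green}.

\textit{Step (iii): recurrence.} Letting $s\uparrow1$ shows that $g_X(v,1)$ and $g_Q(v,1)$ are both finite or both infinite. If they are finite, neither walk is recurrent. If they are infinite, one of the finitely many edges leaving $v$ is a recurrent state of $P$. By Lemma~\ref{lem:irred}, $P$ is then irreducible and recurrent. So $X$ traverses every edge of $G^\circ$ infinitely often and is recurrent on $G$. Irreducibility also gives $\pi>0$ everywhere. Hence $Q$ is irreducible, and it is recurrent because $g_Q(v,1)=\infty$.
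\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edb}]
Here we work on $G$. Since $\lambda(u,v,w)=\lambda(w,v,u)$, condition \eqref{eq:EDB} is equivalent to
\begin{equation}\label{eq:local}
\frac{\pi(u,v)}{Z(u,v)}=\frac{\pi(v,w)}{Z(w,v)}\qquad\text{whenever }\lambda(u,v,w)>0.
\end{equation}
Let $\pi$ be a positive solution and let $v\in V^\circ$. For any two neighbors $u,u'$ of $v$, there is a neighbor $w$ with $\lambda(u,v,w)>0$ and $\lambda(u',v,w)>0$. So all the ratios in \eqref{eq:local} have a common value $F(v)$, and $\pi(u,v)=F(v)Z(u,v)=\pi(v,u)$.

If $v\notin V^\circ$ has neighbors $u,w$, then $Z(u,v)=Z(w,v)$, and \eqref{eq:local} reads $\pi(u,v)=\pi(v,w)$ and $\pi(w,v)=\pi(v,u)$. Thus symmetry propagates along each thread from its ends, and $F(v)=\pi(u,v)/Z(u,v)=\pi(w,v)/Z(w,v)$ is well defined. Symmetry of $\pi$ is exactly \eqref{eq:F}. Conversely, \eqref{eq:F} makes both sides of \eqref{eq:local} equal to $F(v)$.

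Finally, \eqref{eq:F} prescribes the ratio of $F$ across each edge. These ratios are consistent if and only if \eqref{eq:cycle} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
By Theorem~\ref{thm:pullback}, it suffices to compare $Q$ with the network walk, whose kernel is $S=(Q+Q^*)/2$. This comparison of first-order chains is the known sector condition argument; see \cite[Lemma~2.12 and Proposition~2.13]{Mat} and \cite[Section~5]{GaL}. We include it because our hypothesis is slightly different.

Write $\nabla a(e)=a(e(2))-a(e(1))$ and $\mathcal E(a)=\ip a{(I-S)a}=\frac12\sum_ec(e)\nabla a(e)^2$. Let $A=I-sS$, and define the norm
\[
\|a\|_A^2=\ip a{Aa}=\ip a{(I-sQ)a}=(1-s)\|a\|^2+s\,\mathcal E(a).
\]
Take $\varphi$ and $a$ as in the proof of Theorem~\ref{thm:pullback}, and set $b=A^{-1}\varphi$. Then $g_Q=\|a\|_A^2$, and the Green function of $S$ is $g_S=\ip\varphi b=\|b\|_A^2$. From $g_Q=\ip{Ab}a\le\sqrt{g_Qg_S}$ we get $g_Q\le g_S$. This proves the first assertion.

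Now let $\pi$ have short circulation. The bracket below changes sign when $e$ is reversed, so we may replace $\pi$ by $\eta$ in
\[
\ip b{(Q-S)a}=\frac12\sum_e\pi(e)\big[b(e(1))a(e(2))-b(e(2))a(e(1))\big].
\]
All sums converge absolutely, as $\eta\le Lc$. Along a closed walk $C$ that starts at $x$ and has length at most $L$, the brackets add up to
\[
\sum_{e\in C}\big(b(e(1))+b(e(2))-2b(x)\big)\nabla a(e).
\]
In absolute value this is at most
\[
2\sum_{e\in C}|\nabla b(e)|\sum_{e\in C}|\nabla a(e)|\le2L\Big(\sum_{e\in C}\nabla b(e)^2\Big)^{1/2}\Big(\sum_{e\in C}\nabla a(e)^2\Big)^{1/2}.
\]
Summing with the weights $w_C$, and using the Cauchy--Schwarz inequality and $\eta\le Lc$, gives $|\ip b{(Q-S)a}|\le2L^2\sqrt{\mathcal E(a)\mathcal E(b)}$. Hence
\[
g_S=\ip b{(I-sQ)a}=\ip b{Aa}-s\ip b{(Q-S)a}\le(1+2L^2)\sqrt{g_Qg_S}.
\]
So $g_S\le(1+2L^2)^2g_Q$, and the converse follows on letting $s\uparrow1$.

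$(i)$ Summing \eqref{eq:EDB} over $e$ gives invariance. By Lemma~\ref{lem:edb} the current vanishes, so we may take $\eta=0$.

$(ii)$ Let the degrees be at most $\Delta$ and the induced cycles have length at most $L_0$. Let $\pi_n\to\pi$ be the measures from the proof of Lemma~\ref{lem:exist}. Each $\pi_n$ has finite support and equal inflow and outflow at every node. Outside $V_n$, this holds because $\pi_n(e)=\pi_n(-e)$ on the edges leaving $V_n$. Viewed on $G$, it is therefore a nonnegative combination of directed cycles without repeated nodes. The cycles through $v\in V^\circ$ have total weight $m_n(v)$, and those of length two carry no current.

A cycle with a chord splits into two shorter cycles that traverse the chord in opposite directions. Iterating, we write the current of a cycle $C$ as a sum of currents of induced directed cycles whose nodes lie on $C$. No induced cycle occurs twice in this sum, since the two sides of a split share only two nodes. So the current of $\pi_n$ is a combination of currents of induced cycles $C'$, with weights $0\le w_{C'}\le m_n(v)$ for every $v\in V^\circ$ on $C'$.

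Each directed edge lies on at most $\Delta^{L_0}$ such cycles. Passing to a further subsequence, we obtain the same representation for $\pi$. Every cycle of $G$ defines a closed walk in $G^\circ$ of no greater length. Finally, \eqref{eq:harnack} gives $\eta(e)\le\Delta^{L_0}m(e(1))\le2\Delta^{L_0+1}c(e)/\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:srw}]
The equivalences follow from Theorem~\ref{thm:network}, Rayleigh monotonicity and the series law. If $\beta=\gamma$, then $F(v)=1/\zeta(d_v,0)$ solves \eqref{eq:F} and gives $\pi\equiv1$.

Suppose that every edge joining nodes of different degrees lies in $t_0$ triangles, where we take $t_0=0$ if $G$ is regular. If $G$ is not regular, connectedness shows that each degree occurs at an endpoint of such an edge. So $t_0\le d_v-1$ for all $v$ in either case. The positive function $F(v)=1/\zeta(d_v,t_0)$ solves \eqref{eq:F}, because every edge has $d_u=d_v$ or $t_{uv}=t_0$. The resulting conductances $\zeta(d_v,t_{uv})/\zeta(d_v,t_0)$ lie in $[\kappa,1/\kappa]$.
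\end{proof}

\section{Proof of the characterization of phase diagrams}\label{sec:phase}

In view of Lemma~\ref{lem:realize}, the main task is to construct labelled trees. We first show that the direction of $\theta$ determines the parameters. We then build a tree that is transient for a prescribed compact set of directions. Let $\mathbb S^2$ be the unit sphere of $\RR^3$.

\begin{lemma}\label{lem:inject}
The continuous map $\omega=\theta/|\theta|:\Theta\setminus D\to\mathbb S^2$ is injective.
\end{lemma}

\begin{proof}
Suppose that $\theta(\alpha,\beta)=\tau\,\theta(\alpha',\beta')$ with $\tau>0$. Then $\beta-1$ and $\beta'-1$ have the same sign. Let $I\subset(-1,\infty)$ be the interval with endpoints $\alpha$ and $\alpha+\beta-1$, define $I'$ likewise, and put $\chi=\mathbf 1_I-\tau\mathbf 1_{I'}$.

Over the common denominator $W(r)=(r+2)(r+3)(r+4)(r+5)$, the integrands in \eqref{eq:theta} have numerators $(r+4)(r+5)$, $(r+2)(r+5)$ and $(r+2)(r+3)$. These span the polynomials of degree at most two, so $\int q\chi/W=0$ for every such polynomial $q$. The endpoints of $I$ and $I'$ cut the convex hull of $I\cup I'$ into at most three intervals, on each of which $\chi$ is constant. Thus $\chi$ changes sign at most twice, and we can choose $q\ne0$ with $q\chi\ge0$ almost everywhere. It follows that $\chi=0$ almost everywhere, so $I=I'$. The sign of $\beta-1$ tells which endpoint is $\alpha$, and hence $(\alpha,\beta)=(\alpha',\beta')$.
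\end{proof}

The map $\psi(x,y)=(\cos x\cos y,\cos x\sin y,\sin x)$ from $\RR^2$ onto $\mathbb S^2$ is $1$-Lipschitz. A \emph{square of level $j$} is a closed dyadic square of side $2^{-j}$.

\begin{lemma}\label{lem:tree}
Let $B_0$ be a square of level $4$, and let $K\subset\psi(B_0)$ be compact and nonempty. There is a labelled tree of maximum degree at most five, rooted at a leaf with label $0$, such that for every $\theta\in\RR^3$ its $\theta$-network is transient if and only if $\theta\ne0$ and $\theta/|\theta|\in K$.
\end{lemma}

\begin{proof}
Below, $M$ is a sufficiently large absolute constant and $\varepsilon_j=2^{1-j}$. Call a square $B\subset B_0$ \emph{active} if $\psi(B)$ meets $K$. For an active square $B$ of level $j$, choose $a_B\in K\cap\psi(B)$ and extend it to an orthonormal basis $a_B,b_B,b_B'$. The four \emph{test points} of $B$ are
\[
8^j(3\varepsilon_ja_B\pm b_B),\qquad 8^j(3\varepsilon_ja_B\pm b_B'),
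\]
taken in a fixed order. Let $\Gamma_B$ be the polygonal line that starts at the last test point of the parent square, or at $0$ if $B=B_0$, and then visits these four points.

Round the corners of $\Gamma_B$ down coordinatewise, and join them in order by a nearest-neighbor walk in $\ZZ^3$ that stays within distance $M$ of $\Gamma_B$ and has at most $M8^j$ steps. This walk has at least $8^j$ steps, because two of the test points are at distance $2\cdot8^j$. Let $\Pi_B$ be a path whose successive nodes are labelled by the walk. Identifying the first node of each $\Pi_B$ with the last node of the path of its parent gives a labelled tree of maximum degree at most five. There are at most $4^j$ paths of level $j$.

\textit{Case 1: $\theta=0$.} By Rayleigh monotonicity, the effective conductance from the root to infinity is at most $4^j/8^j$ for every $j\ge4$. So the network is recurrent.

\textit{Case 2: $u=\theta/|\theta|\in K$.} A preimage of $u$ in $B_0$ lies in a nested sequence of active squares, one of each level. For the square $B$ of level $j$ in this sequence, $|u-a_B|\le\varepsilon_j\le1/8$. Hence $u\cdot a_B\ge7/8$ and $|u\cdot b_B|,|u\cdot b_B'|\le\varepsilon_j$. Each test point $\xi$ of $B$ thus satisfies $u\cdot\xi\ge8^j\varepsilon_j=2\cdot4^j$. For $j\ge5$, convexity gives $u\cdot\xi\ge2\cdot4^{j-1}$ for all $\xi\in\Gamma_B$. So the resistance of $\Pi_B$ is at most
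\[
M8^j\exp\big(-|\theta|(2\cdot4^{j-1}-M)\big).
\]
This is summable in $j$. The tree contains a ray of finite resistance and is transient.

\textit{Case 3: $u=\theta/|\theta|\notin K$.} Let $\delta=\operatorname{dist}(u,K)>0$. For any active square $B$ of level $j$, the number $r=u\cdot a_B$ is at most $1-\delta^2/2$, and some test point $\xi$ of $B$ satisfies
\[
u\cdot\xi\le8^j\Big(3\varepsilon_jr-\sqrt{(1-r^2)/2}\Big).
\]
If $r\le-1/2$, the right-hand side is at most $-8^j\varepsilon_j$. Otherwise $1-r^2\ge\delta^2/4$, and the same bound holds as soon as $4\varepsilon_j\le\delta/\sqrt8$. So for large $j$, every path of level $j$ contains an edge of conductance at most $\exp(-|\theta|(2\cdot4^j-M))$. Choosing one such edge in each path gives a set that separates the root from infinity. Its total conductance tends to zero as $j\to\infty$, so the network is recurrent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
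\textit{Necessity.} Let $G\in\mathcal G$. The walk is recurrent if and only if, for every initial edge, every node $v$ and all $N,k\ge1$, there is an $n$ with
\[
\PP(X_i=v\text{ for some }N\le i\le n)>1-1/k.
\]
This probability is a continuous function on $\Theta$. So the recurrent parameters form a $G_\delta$ set, and $T(G)$ is $F_\sigma$. The cycle condition bounds the length of paths of nodes of degree two. By Corollary~\ref{cor:srw}, at every point of $D$ the walk has the type of the SRW on $G$. Hence $T(G)$ contains or avoids $D$.

\textit{Sufficiency.} We first construct a labelled tree $H_D$ whose $\theta$-network is transient exactly for $\theta=0$. In the rooted tree in which every node has four children, replace each of the $4^j$ edges of generation $j\ge1$ by a path of length $12\cdot2^j$. Along this path, let the labels move in unit steps from $0$ to $2^j\mathbf e_i$, then to $-2^j\mathbf e_i$ and back to $0$, for $i=1,2,3$ in turn. For $\theta=0$, the resistance to infinity is $\sum_j12\cdot2^j/4^j<\infty$. For $\theta\ne0$, generation $j$ contains a separating set of edges of total conductance at most $4^j\exp(-(2^j-1)\|\theta\|_\infty)$. This tends to zero, so the network is recurrent.

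Now let $T$ be an $F_\sigma$ set that contains or avoids $D$. Since $\Theta\setminus D$ is $\sigma$-compact, so are $T\setminus D$ and $\omega(T\setminus D)$. We can therefore write $\omega(T\setminus D)$ as the union of a countable, possibly finite or empty, family $K_1,K_2,\dots$ of sets as in Lemma~\ref{lem:tree}. Take the half-line $\{0,1,\dots\}$ with all labels $0$, and identify its node $i$ with the root of the tree for $K_i$. If $D\subset T$, also identify the node $0$ with the root of $H_D$. This gives a labelled tree $(H,n)$ of maximum degree at most five.

If one of the attached trees is transient, then so is the $\theta$-network of $H$, by Rayleigh monotonicity. If all of them are recurrent, then every excursion from the half-line ends. The successive moves along the half-line then form a simple random walk, so the $\theta$-network of $H$ is recurrent.

Recall that $\theta=0$ exactly on $D$. By Lemma~\ref{lem:realize}, a point of $D$ is a transient parameter for $G(H,n)$ if and only if $D\subset T$. A point outside $D$ is transient if and only if its image under $\omega$ lies in $\omega(T\setminus D)$. By Lemma~\ref{lem:inject}, this means that the point lies in $T$. Hence $T(G(H,n))=T$.

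The graph $G(H,n)$ has maximum degree at most six and satisfies \eqref{eq:EDB} for all parameters. It is planar because its blocks are edges and triangles.
\end{proof}

\end{document}
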